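\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}

\title{Surjectivity of terminal state constraints in stochastic linear quadratic control: every open set of exponents occurs}
\author{Claude}
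\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lagrangian duality for stochastic linear quadratic problems with an almost sure constraint $MX(T)=b$ has been established when the constraint mapping is onto $L^2$. The dependence of this condition on the moment exponent is studied here, for bounded coefficients and one Brownian motion. A subset of $(1,\infty)$ is the set of exponents $p$ for which some such mapping is onto $L^p$ if and only if it is open. One system with deterministic coefficients, three states and two controls realizes every open set as the random row $M$ varies. Every open set also occurs for exact controllability of the whole state, with a random drift coefficient. There are problems with $b=0$ that are surjective for every $p\ne2$ but have no $L^2$ multiplier, and on which the augmented Lagrangian method is slower than any rate prescribed in advance. In contrast, surjectivity does not depend on $p$ if all the data are deterministic, or if the coefficient of the control in the diffusion is a uniform limit of piecewise It\^o processes with bounded coefficients.
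\end{abstract}

\section{Introduction}

Fix a horizon $T>0$ and a one-dimensional Brownian motion $W$ on a complete probability space $(\Omega,\cF,\PP)$, with augmented natural filtration $\{\cF_t\}_{0\le t\le T}$. We study the system
\begin{equation}\label{sys}
dX(t)=\big(A(t)X(t)+B(t)u(t)\big)dt+\big(C(t)X(t)+D(t)u(t)\big)dW(t),\qquad X(0)=x,
\end{equation}
with state $X=X^{x,u}$ in $\R^n$ and control $u$ in $\R^m$, under the constraint
\begin{equation}\label{con}
MX^{x,u}(T)=b\quad\text{a.s.}
\end{equation}
The processes $A,B,C,D$ are bounded, $M$ is a bounded random $\ell\times n$ matrix, and $b$ is a random vector. The constrained linear quadratic (LQ) problem is to minimize a uniformly convex quadratic cost subject to \eqref{con}. Its simplest instance is
\begin{equation}
\min\Big\{\tfrac12\,\E\int_0^T|u(t)|^2dt\ :\ MX^{x,u}(T)=b\ \text{a.s.}\Big\}.\tag{NP}
\end{equation}

For $1<p<\infty$, let $L^p$ be the space of $\cF_T$-measurable random vectors with finite $p$-th moment. Let $\cH^p$ be the space of progressively measurable processes $u$ with $\E(\int_0^T|u|^2dt)^{p/2}<\infty$. Consider the surjectivity condition
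\begin{equation}
\big\{MX^{x,u}(T):u\in\cH^p\big\}=L^p,\tag{S$_p$}
\end{equation}
which by linearity does not depend on $x$. The object of this paper is the set of exponents
\[
\cP=\big\{p\in(1,\infty):(\mathrm S_p)\text{ holds}\big\}.
\]

Most earlier work concerns $p=2$. For $M=I_n$, Peng \cite{Peng} found a rank condition for constant coefficients, and Liu and Peng \cite{LiuPeng} treated time-dependent coefficients by a Gramian. L\"u and Wang \cite{LuWang} recently classified exact, null and approximate controllability for constant coefficients. Wang and Yu \cite{WangYu} studied partial controllability. On the LQ side, Bi, Sun and Xiong \cite{BSX} solved a problem with a fixed terminal state. Ackermann, Kruse, Petrov and Popier \cite{AKPP} allowed a random terminal subspace for dynamics without diffusion.

Our starting point is the paper of Zhang and Zhang \cite{ZZ}, whose condition (A4) is $(\mathrm S_2)$. Under this condition they obtain a Lagrange multiplier in $L^2$ (their Theorem 3.1) and convergence of the augmented Lagrangian method, or ALM (their Theorem 4.1). They also show that $(\mathrm S_2)$ is equivalent to an observability inequality (their Theorem 5.1). Two improvements suggest themselves. One would like targets in $L^p$ to be attained by controls in $\cH^p$. One would also like to verify the hypothesis at whichever exponent is convenient. Both depend on what $\cP$ can be.

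The closest work on other exponents is that of Wang, Yang, Yong and Yu \cite{WYYY}. They introduced $L^p$-exact controllability, of which $(\mathrm S_p)$ with $M=I_n$ is an instance. For each fixed $p$ they proved its equivalence with an observability inequality, and they gave sufficient conditions when $D=0$ or $DD^\top$ is uniformly positive. It is known that the integrability of controls in \emph{time} affects controllability \cite{LYZ}. It is also known that linear equations with \emph{unbounded} BMO coefficients have thresholds in $p$ \cite{DT}. We know of no earlier description of $\cP$ for bounded coefficients.

We prove three results, all for bounded data.
\begin{enumerate}[(i)]
\item The sets $\cP$ are exactly the open subsets of $(1,\infty)$ (Theorem \ref{thm:open}). Each of them arises from one fixed system with $n=3$, $m=2$, $\ell=1$, $A=C=0$ and deterministic $B,D$, for a suitable random $M$. Each also arises for $M=I_3$, with six controls and a random $B$ (Corollary \ref{cor:full}). So $(\mathrm S_2)$ implies $(\mathrm S_p)$ on some neighbourhood of $2$, and no more can be said in general.
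\item Condition $(\mathrm S_2)$ cannot be replaced in the multiplier theorem by all the conditions $(\mathrm S_p)$, $p\neq2$, together. Given any $\varepsilon_k\to0$, we construct a problem (NP) with $\cP=(1,\infty)\setminus\{2\}$, $b=0$ and a deterministic optimal control. It has no multiplier in $L^2$, and the error of the $k$-th ALM iterate is eventually at least $\varepsilon_k$ (Theorem \ref{thm:alm}).
\item The set $\cP$ is empty or all of $(1,\infty)$ in two cases (Theorem \ref{thm:rigid}). The first is that $D$ is a uniform limit of piecewise It\^o processes with bounded coefficients, while $A,B,C,M$ are arbitrary. The second is that $A,B,C,D,M$ are deterministic. In the fixed system of (i), $D$ lacks exactly one one-sided limit and only $M$ is random. Neither feature can therefore be removed.
\end{enumerate}

Several ingredients are classical. Openness follows from \v{S}ne\u{\i}berg's interpolation argument \cite{Sn}, which we reproduce. Operators that fail to be invertible at an isolated exponent are familiar from the spectral theory of the Ces\`aro operator \cite{Boyd}. Our sequence of stopped trials is modelled on staircase laminates \cite{Far}, and one of our controls is a doubling strategy in the sense of \cite{HK}. For a linear equation with nonclosed range, regularization methods can be arbitrarily slow on suitably chosen data \cite{EHN}. In (ii), by contrast, $x$, $b$ and the optimal control are fixed, and the range is the whole space at every other exponent.

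Section 2 contains the notation, the hypotheses and the proof of openness. Sections 3, 4 and 5 prove (i), (ii) and (iii).

\section{Preliminaries and assumptions}

We write $|\cdot|$ for the Euclidean norm of a vector and the operator norm of a matrix. We put $p'=p/(p-1)$ and $\E_t=\E[\,\cdot\,|\cF_t]$, and let $L^p_t$ consist of the $\cF_t$-measurable elements of $L^p$. For a random vector or matrix $f$ and a process $v$, set
\[
\|f\|_{p,t}=\big(\E_t|f|^p\big)^{1/p},\qquad
\|v\|_{p,t}=\Big(\E_t\Big(\int_t^T|v|^2ds\Big)^{p/2}\Big)^{1/p},\qquad \|\cdot\|_p=\|\cdot\|_{p,0}.
\]
The letter $\kappa$ denotes a positive constant that may change between occurrences.

By martingale representation and the Burkholder--Davis--Gundy inequalities, $v\mapsto\int_0^Tv\,dW$ is an isomorphism from $\cH^p$ onto the centred elements of $L^p$. Its constants are locally bounded in $p\in(1,\infty)$. We refer to this fact as BDG.

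The first hypothesis below is always in force. The other two are used only in Section 5.
\begin{enumerate}
\item[(H1)] $A,B,C,D$ are bounded and progressively measurable, and $M$ is bounded and $\cF_T$-measurable.
\item[(H2)] For every $\varepsilon>0$ there are a deterministic finite partition $0=s_0<s_1<\dots<s_J=T$ and a process $\widetilde D$ with $|D-\widetilde D|\le\varepsilon$ a.e.\ on $[0,T]\times\Omega$ such that
\[
\widetilde D(t)=\widetilde D(s_i+)+\int_{s_i}^tD'\,ds+\int_{s_i}^tD''\,dW,\qquad s_i<t\le s_{i+1}.
\]
Here $\widetilde D(s_i+)$ is $\cF_{s_i}$-measurable, and $D',D''$ are bounded and progressively measurable.
\item[(H3)] $A,B,C,D$ and $M$ are deterministic.
\end{enumerate}
A deterministic $D$ with one-sided limits at every point is a uniform limit of step functions, so it satisfies (H2). By mollification and It\^o's formula, so does $D(t)=f(t,W(t))$ with $f$ bounded and uniformly continuous.

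The state satisfies $\|\sup_t|X^{x,u}(t)|\|_p\le\kappa(|x|+\|u\|_p)$; see \cite[Proposition 2.2]{WYYY}. Hence $\Gamma u=MX^{0,u}(T)$ defines a bounded operator $\cH^p\to L^p$, and $(\mathrm S_p)$ says that it is onto.

For $1<p<\infty$ and $\xi\in L^p_\tau$, the adjoint equation
\begin{equation}\label{bsde}
d\varphi=-(A^\top\varphi+C^\top\psi)dt+\psi\,dW\quad\text{on }[0,\tau],\qquad\varphi(\tau)=\xi,
\end{equation}
has a unique solution for which the left side of
\begin{equation}\label{est}
\big\|\sup_{t\le\tau}|\varphi(t)|\big\|_p+\|\one_{[0,\tau]}\psi\|_p\le\kappa\|\xi\|_p
\end{equation}
is finite, and \eqref{est} holds with $\kappa$ independent of $\tau$; see \cite{BDHPS}.

Let $\sigma<\tau$ and write $\xi=\E_\sigma\xi+\int_\sigma^\tau\zeta\,dW$. Then
\[
\varphi(\sigma)-\E_\sigma\xi+\int_\sigma^\tau(\psi-\zeta)dW=\int_\sigma^\tau(A^\top\varphi+C^\top\psi)dt.
\]
From \eqref{est}, the Cauchy--Schwarz inequality and BDG we get
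\begin{equation}\label{short}
\|\varphi(\sigma)-\E_\sigma\xi\|_p+\|\one_{[\sigma,\tau]}(\psi-\zeta)\|_p+\|\one_{[\sigma,\tau]}\varphi\|_p\le\kappa\sqrt{\tau-\sigma}\,\|\xi\|_p.
\end{equation}

Let $(\varphi_\lambda,\psi_\lambda)$ be the solution with $\tau=T$ and $\xi=M^\top\lambda$. Its observation is
\[
\cO\lambda=B^\top\varphi_\lambda+D^\top\psi_\lambda.
\]
It\^o's formula gives
\begin{equation}\label{dual}
\E\langle\Gamma u,\lambda\rangle=\E\int_0^T\langle u,\cO\lambda\rangle dt,\qquad u\in\cH^p,\ \lambda\in L^{p'}.
\end{equation}
Multiplying $\lambda$ by a bounded $\cF_t$-measurable scalar multiplies $(\varphi_\lambda,\psi_\lambda)$ on $[t,T]$ by the same scalar. We call this \emph{locality}. Applying \eqref{est} to $\one_F\lambda$ for all $F\in\cF_t$, we obtain
\begin{equation}\label{cond}
|\varphi_\lambda(t)|+\|\cO\lambda\|_{p,t}\le\kappa\|\lambda\|_{p,t}\quad\text{a.s.}
\end{equation}
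Finally, define the observability constant
\[
c(p)=\inf\big\{\|\cO\lambda\|_{p'}:\|\lambda\|_{p'}=1\big\}.
\]
The next lemma is the usual duality between controllability and observability; compare \cite{WYYY,ZZ}.

\begin{lemma}\label{lem:dual}
We have $p\in\cP$ if and only if $c(p)>0$. If every $b\in L^p$ equals $\Gamma u$ for some $u$ with $\|u\|_p\le a\|b\|_p$, then $c(p)\ge1/a$.
\end{lemma}

\begin{proof}
A bounded operator between Banach spaces is onto exactly when its adjoint is bounded below. The right side of \eqref{dual} equals $\E\langle\int_0^Tu\,dW,\int_0^T\cO\lambda\,dW\rangle$. By BDG, its norm as a functional of $u\in\cH^p$ is comparable to $\|\cO\lambda\|_{p'}$. This proves the first assertion. The second follows from \eqref{dual} and H\"older's inequality.
\end{proof}

\begin{lemma}[after \cite{Sn}]\label{lem:lip}
The function $c$ is locally Lipschitz on $(1,\infty)$. In particular, $\cP$ is open.
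\end{lemma}

\begin{proof}
Fix $0<\alpha<1/4$ and put $\mathbb H=L^2(0,T;\R^m)$. By \eqref{est} and the Riesz--Thorin theorem, the complexification of $\cO$ maps $L^{1/\theta}$ into $L^{1/\theta}(\Omega;\mathbb H)$ with norm at most some $\kappa_\alpha$, for all $\theta\in[\alpha,1-\alpha]$.

Let $\theta_0,\theta_1\in[2\alpha,1-2\alpha]$ and $q_i=1/\theta_i$. Take a simple random vector $\lambda$ with $\|\lambda\|_{q_0}=1$. Write $\cO\lambda=ag$, where $a=\|\cO\lambda\|_{q_0}$ and $\|g\|_{q_0}\le1$. Take also a simple $\mathbb H$-valued $h$ with $\|h\|_{q_1'}=1$. For $\alpha<\operatorname{Re}z<1-\alpha$ put
\[
\lambda_z=|\lambda|^{q_0z-1}\lambda,\qquad g_z=|g|_{\mathbb H}^{q_0z-1}g,\qquad h_z=|h|_{\mathbb H}^{q_1'(1-z)-1}h,
\]
each being zero where the original vector vanishes. The first two have norm at most one in $L^{1/\operatorname{Re}z}$, and the third has norm one for the conjugate exponent.

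With the bilinear pairing, $F(z)=\E\langle\cO\lambda_z-ag_z,h_z\rangle_{\mathbb H}$ is therefore holomorphic and bounded by $2\kappa_\alpha$. It vanishes at $\theta_0$, so Cauchy's estimate gives $|F(\theta_1)|\le2\kappa_\alpha|\theta_1-\theta_0|/\alpha$. Since $h_{\theta_1}=h$ is arbitrary and $\|\lambda_{\theta_1}\|_{q_1}=1$,
\[
c(q_1')\le\|\cO\lambda_{\theta_1}\|_{q_1}\le a+2\kappa_\alpha|\theta_1-\theta_0|/\alpha.
\]
Take the infimum over $\lambda$, and then exchange $\theta_0$ and $\theta_1$.
\end{proof}

\section{The characterization of the set of exponents}

We now show that openness is the only restriction on $\cP$.

Let $e_0,e_1,e_2$ be the standard basis of $\R^3$, with indices read modulo $3$. Put $t_j=(1-2^{-j-1})T$ for $j\ge0$. The system, with control $u=(u_1,u_2)$, is
\begin{equation}\label{ex}
dX=\begin{cases}
e_0\,(u_1\,dW+u_2\,dt)&\text{on }[0,t_0),\\[2pt]
\big((2e_{j-1}+e_j)u_1+e_{j+1}u_2\big)dW&\text{on }[t_{j-1},t_j),\quad j\ge1.
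\end{cases}
\end{equation}
For $u\in\cH^p$, the state is a martingale on $[t_0,T]$, and $\langle X,e_{j-1}-2e_j\rangle$ is constant on $[t_{j-1},t_j]$.

The constraint is selected by a sequence of trials. Let $\pi_j$, $j\ge1$, be $\cF_{t_0}$-measurable random variables with values in $(0,\frac12]$, to be chosen later. Let $\xi_j$ be a function of $W(t_j)-W(t_{j-1})$ that is uniform on $(0,1)$. Define
\[
S_0=\Omega,\qquad S_j=S_{j-1}\cap\{\xi_j<\pi_j\},\qquad F_j=S_{j-1}\setminus S_j.
\]
Thus $S_j$ is the event that the first $j$ trials succeed, and $F_j$ is the event that trial $j$ is the first failure. We have $\E_{t_{j-1}}\one_{S_j}=\pi_j\one_{S_{j-1}}$, so the events $F_j$ partition $\Omega$ up to a null set. Set
\begin{equation}\label{M}
M=M_j:=\frac{(e_{j-1}-2\pi_je_j)^\top}{1-\pi_j}\qquad\text{on }F_j.
\end{equation}
Then $1\le|M|\le3$. Moreover,
\begin{equation}\label{MD}
|M_jD(t)|\ge1\qquad\text{for all }j\ge1\text{ and }t\in[t_0,T).
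\end{equation}
Indeed, one column of $D(t)$ is $2e_{j-1}+e_j$, $e_{j-1}$ or $2e_{j+1}+e_{j-1}$. The row $M_j$ maps these to $2$, $(1-\pi_j)^{-1}$ and $(1-\pi_j)^{-1}$, respectively.

We shall also use the variables
\[
\chi_j=\frac{\pi_j}{1-\pi_j}\one_{F_j}-\one_{S_j},\qquad\text{which satisfy}\quad|\chi_j|\le1,\quad\E_{t_{j-1}}\chi_j=0.
\]

\begin{lemma}\label{lem:sparse}
Let $f_j$, $j\ge1$, be $\cF_{t_j}$-measurable and vanish outside $S_{j-1}$. Then
\[
\Big\|\sum_j|f_j|\Big\|_p\le\kappa\Big(\sum_j\|f_j\|_p^p\Big)^{1/p},\qquad\text{with }\kappa=\sum_{i\ge0}2^{(1-i)/p}.
\]
\end{lemma}

\begin{proof}
We have $\sum_j|f_j|=\sum_{i\ge0}\sum_j|f_j|\one_{F_{j+i}}$. For fixed $i$, the terms of the inner sum have disjoint supports, and $\E_{t_j}\one_{F_{j+i}}\le2^{1-i}$. So its $p$-th moment is at most $2^{1-i}\sum_j\|f_j\|_p^p$. Now apply Minkowski's inequality in $i$.
\end{proof}

Attainability reduces to a scalar recursion. Let $\cY^p$ be the space of sequences $Y=(Y_j)_{j\ge0}$ of real random variables such that $Y_j$ is $\cF_{t_j}$-measurable, $Y_j$ vanishes outside $S_j$, and
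$\|Y\|_{\cY^p}^p=\sum_j\|Y_j\|_p^p<\infty$.
For $b\in L^p$, consider
\begin{equation}\label{rec}
Y_{j-1}=2\,\E_{t_{j-1}}Y_j+\beta_j\quad(j\ge1),\qquad\text{where }\beta_j=\E_{t_{j-1}}[\one_{F_j}b].
\end{equation}

\begin{proposition}\label{prop:red}
Let $1<p<\infty$ and $b\in L^p$. For the data \eqref{ex} and \eqref{M}, the following hold.
\begin{enumerate}[(i)]
\item If $x\in\R^3$, $u\in\cH^p$ and $MX^{x,u}(T)=b$, then $Y_j=\one_{S_j}\langle X^{x,u}(t_j),e_j\rangle$ defines a solution of \eqref{rec} in $\cY^p$.
\item If $Y\in\cY^p$ solves \eqref{rec}, there is $u\in\cH^p$ with
\[
\Gamma u=b,\qquad\|u\|_p\le\kappa\big(\|Y\|_{\cY^p}+\|b\|_p\big),\qquad u_2=\E Y_0/t_0\ \text{ on }[0,t_0).
\]
The constant depends only on $p$ and $T$, and is locally bounded in $p$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Since $\E_{t_j}\one_{F_{j+1}}\ge\frac12\one_{S_j}$,
\[
\sum_j\|Y_j\|_p^p\le2\sum_j\E\big[\one_{F_{j+1}}|X(t_j)|^p\big]\le2\,\E\sup_t|X(t)|^p<\infty.
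\]
Checking separately on $S_j$ and on $F_j$ gives
\[
2\,\one_{S_j}e_j+\one_{F_j}M_j^\top=\one_{S_{j-1}}e_{j-1}+\chi_j(e_{j-1}-2e_j).
\]
Take the inner product with $X(t_j)$ and apply $\E_{t_{j-1}}$. The last term disappears, because $\langle X(t_j),e_{j-1}-2e_j\rangle$ is $\cF_{t_{j-1}}$-measurable. By the martingale property the right side becomes $Y_{j-1}$. The same property gives $\one_{F_j}M_jX(t_j)=\E_{t_j}[\one_{F_j}b]$. This proves \eqref{rec}.

(ii) Put $G_0=0$. For $j\ge1$ put $G_j=\one_{S_j}(Y_{j-1}+2Y_j)$ and
\[
\alpha_j=Y_j+\frac12\one_{F_j}\Big(\E_{t_j}b-\frac{Y_{j-1}}{1-\pi_j}\Big),\qquad f_j=(\alpha_j,\ \chi_jG_{j-1}).
\]
The vector $f_j$ is $\cF_{t_j}$-measurable and vanishes outside $S_{j-1}$. By \eqref{rec},
\[
\E_{t_{j-1}}\alpha_j=\E_{t_{j-1}}Y_j+\tfrac12(\beta_j-Y_{j-1})=0,
\]
so $\E_{t_{j-1}}f_j=0$. Since $\sum_j\|\one_{F_j}\E_{t_j}b\|_p^p\le\|b\|_p^p$, we also have $\sum_j\|f_j\|_p^p\le\kappa(\|Y\|_{\cY^p}^p+\|b\|_p^p)$.

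Let $u$ be the sum of the following three controls.
\begin{itemize}
\item The first acts on $[0,t_0)$. It has $u_2=\E Y_0/t_0$ and $\int_0^{t_0}u_1\,dW=Y_0-\E Y_0$.
\item The second is the integrand that represents $\sum_jf_j$. This series converges in $L^p$ by Lemma \ref{lem:sparse}. The integrand vanishes on $[0,t_0)$, and its integral over $[t_{j-1},t_j]$ is $f_j$.
\item The third equals $(M_jD(t))^\top|M_jD(t)|^{-2}z(t)$ on $[t_j,T)\times F_j$ for each $j$, and is zero elsewhere. Here $b=\E b+\int_0^Tz\,dW$.
\end{itemize}
The bound on $\|u\|_p$ follows from BDG, Lemma \ref{lem:sparse} and \eqref{MD}.

We claim that $X=X^{0,u}$ satisfies $X(t_j)=Y_je_j+G_je_{j-1}$ on $S_j$. This holds for $j=0$. Assume it for $j-1$. On $S_{j-1}$ the third control is zero up to time $t_j$. Using $e_{j-2}=e_{j+1}$, we get there
\[
X(t_j)=(Y_{j-1}+2\alpha_j)e_{j-1}+\alpha_je_j+(1+\chi_j)G_{j-1}e_{j+1}.
\]
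On $S_j$ this is the claim. On $F_j$ it gives
\[
M_jX(t_j)=\frac{Y_{j-1}}{1-\pi_j}+2\alpha_j=\E_{t_j}b.
\]
On $F_j$ all $f_i$ with $i>j$ vanish, so the third control yields $M_j(X(T)-X(t_j))=\int_{t_j}^Tz\,dW=b-\E_{t_j}b$. Hence $MX(T)=b$ on every $F_j$.
\end{proof}

There are two ways to solve \eqref{rec}. One can go backward, replicating the target by conditional expectations. One can also go forward, passing the current deficit to the next trial as in a doubling strategy. The exponent decides which solution lies in $\cY^p$.

\begin{lemma}\label{lem:dich}
Put $\gamma_j=2\pi_j^{1/p'}$. Suppose there are $\Omega_0\in\cF_{t_0}$ and constants $a\ge1$, $\theta\in(0,1)$ such that, for all $1\le i\le j$,
\[
\gamma_i\cdots\gamma_j\le a\theta^{j-i+1}\ \text{ on }\Omega_0,\qquad
(\gamma_i\cdots\gamma_j)^{-1}\le a\theta^{j-i+1}\ \text{ on }\Omega\setminus\Omega_0.
\]
Then $p\in\cP$ and $c(p)\ge(1-\theta)/(\kappa a)$, where $\kappa$ depends only on $p,T$ and is locally bounded in $p$.
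\end{lemma}

\begin{proof}
Let $b\in L^p$ and abbreviate $[f]=\|f\|_{p,t_0}$. The variable $\beta_j$ vanishes outside $S_{j-1}$, and $\sum_j[\beta_j]^p\le[b]^p$ by Jensen's inequality. If $f$ vanishes outside $S_j$, then $\E_{t_{j-1}}f$ vanishes outside $S_{j-1}$, and H\"older's inequality gives $[2\E_{t_{j-1}}f]\le\gamma_j[f]$.

On $\Omega_0$ define $Y_j=\sum_{i\ge j}2^{i-j}\E_{t_j}\beta_{i+1}$. By the last inequality the series converges in $L^p(\Omega_0)$, and
\[
[Y_j]\le a\sum_{i\ge j}\theta^{i-j}[\beta_{i+1}].
\]
On $\Omega\setminus\Omega_0$ define $Y_0=0$ and $Y_j=(2\pi_j)^{-1}\one_{S_j}(Y_{j-1}-\beta_j)$. There $[Y_j]=\gamma_j^{-1}[Y_{j-1}-\beta_j]$, so
\[
[Y_j]\le a\sum_{1\le i\le j}\theta^{j-i+1}[\beta_i].
\]
Both definitions satisfy \eqref{rec}. Young's convolution inequality, followed by taking expectations, gives $\|Y\|_{\cY^p}\le a(1-\theta)^{-1}\|b\|_p$. Proposition \ref{prop:red}(ii) and Lemma \ref{lem:dual} finish the proof.
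\end{proof}

\begin{theorem}\label{thm:open}
A set $U\subset(1,\infty)$ equals $\cP$ for some data satisfying (H1) if and only if it is open. For every open $U$ there is a row $M$ of the form \eqref{M} for which system \eqref{ex} has $\cP=U$. For this row, on each compact subinterval of $(1,\infty)$,
\begin{equation}\label{two}
\kappa^{-1}d(p)\le c(p)\le\kappa\,d(p),\qquad d(p)=\min\big\{1,\operatorname{dist}\big(p,(1,\infty)\setminus U\big)\big\}.
\end{equation}
\end{theorem}

\begin{proof}
Necessity is Lemma \ref{lem:lip}. Let $U$ be open and $Z=(1,\infty)\setminus U$. If $Z$ is empty, take $\pi_j=\frac12$. Then $\gamma_j=2^{1/p}$, and Lemma \ref{lem:dich} applies to every $p$ with $\Omega_0=\emptyset$, $a=1$ and $\theta=2^{-1/p}$.

Otherwise, let $\nu$ be a function of $W(t_0)$ with at most countably many values. We require that each value has positive probability and that the values form a dense subset of $Z$. Put $\pi_j=2^{-\nu'}$ for all $j$, where $\nu'=\nu/(\nu-1)$.

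Let $p\in U$. Then $|\nu-p|\ge d(p)>0$, and
\[
\log_2\gamma_j=1-\frac{\nu'}{p'}=\frac{\nu-p}{p(\nu-1)},\qquad
\frac{|\nu-p|}{p(\nu-1)}\ge\frac{|\nu-p|}{p(p+|\nu-p|)}\ge\frac{d(p)}{p(p+1)}.
\]
So Lemma \ref{lem:dich} applies with $\Omega_0=\{\nu<p\}$, $a=1$ and $\theta=2^{-d(p)/(p^2+p)}$. This proves $U\subset\cP$ and the lower bound in \eqref{two}.

Next let $p$ be a value of $\nu$. Put $\Omega_p=\{\nu=p\}$ and $\pi=2^{-p'}$, so that $\PP(\Omega_p\cap S_j)=\PP(\Omega_p)\pi^j$ and $(2\pi)^p=\pi$. Define
\[
b=\frac{\one_{\Omega_p}}{1-\pi}\sum_{j\ge1}\frac{\one_{F_j}}{j\,(2\pi)^{j-1}}.
\]
Then $\E|b|^p=\PP(\Omega_p)(1-\pi)^{1-p}\sum_jj^{-p}<\infty$. Suppose that $b$ is attained by a control in $\cH^p$. By Proposition \ref{prop:red}(i), \eqref{rec} has a solution $Y\in\cY^p$. The numbers $y_j=2^j\,\E[\one_{\Omega_p}Y_j]$ then satisfy
\[
y_{j-1}-y_j=2^{j-1}\E[\one_{F_j}b]=\frac{\PP(\Omega_p)}{j},\qquad
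|y_j|\le2^j\pi^{j/p'}\|Y_j\|_p=\|Y_j\|_p\to0.
\]
This contradicts the divergence of the harmonic series. Hence $\cP$ contains no value of $\nu$. Being open, $\cP$ does not meet $Z$.

Finally, the upper bound in \eqref{two} holds because $c$ is locally Lipschitz and vanishes on $Z$.
\end{proof}

\begin{remark}
The upper bound in \eqref{two} holds for every system, with $U=\cP$. So the constructed systems attain the largest possible order of $c(p)$ near $Z$. Also, the range of $\Gamma$ is dense in every $L^p$ for these systems. Indeed, for a target supported on finitely many $F_j$, the backward series in Lemma \ref{lem:dich} is a finite sum. Only the closedness of the range depends on $p$.
\end{remark}

\begin{remark}
Take $U=(2-\varepsilon,2+\varepsilon)$ with $0<\varepsilon<1$. Then (NP) satisfies all the hypotheses (A1)--(A4) of \cite{ZZ}. Yet for every $p\ge2+\varepsilon$, some $b\in L^p$ admits no feasible control in $\cH^p$. For that target the ALM iterates cannot converge in $\cH^p$.
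\end{remark}

A random drift transfers the construction to controllability of the whole state.

\begin{corollary}\label{cor:full}
For every open $U\subset(1,\infty)$ there are data satisfying (H1), with $M=I_3$, $m=6$, $A=C=0$ and $D$ deterministic, such that $\cP=U$.
\end{corollary}

\begin{proof}
On $[0,\tau]$, $\tau=T/2$, use two of the controls to run the system of Theorem \ref{thm:open} with horizon $\tau$. Call its constraint row $\widehat M$, and let $\Pi$ be the orthogonal projection onto $\ker\widehat M$. On $[\tau,T]$ write $u=(v,w)\in\R^3\times\R^3$ and set $dX=\Pi v\,dt+w\,dW$.

If $X(T)=\xi\in L^p$ for a control in $\cH^p$, then $\widehat M\Pi=0$ implies $\widehat MX(\tau)=\widehat M\E_\tau\xi$. Conversely, suppose this identity holds. Then $\xi$ is reached by taking $v=(\E_\tau\xi-X(\tau))/(T-\tau)$ and $\int_\tau^Tw\,dW=\xi-\E_\tau\xi$. Since $1\le|\widehat M|\le3$, the variable $\widehat M\E_\tau\xi$ ranges over all of $L^p_\tau$. So every $\xi\in L^p$ is attainable exactly when $p\in U$.
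\end{proof}

\section{A lower bound for the augmented Lagrangian method}

This section concerns problem (NP), assumed feasible, with optimal control $\bar u$. For $\rho\ge0$ let
\[
\mathcal L_\rho(u,\lambda)=\tfrac12\|u\|_2^2+\E\langle\lambda,MX^{x,u}(T)-b\rangle+\tfrac\rho2\|MX^{x,u}(T)-b\|_2^2.
\]
A \emph{multiplier} is a $\lambda\in L^2$ such that $\bar u$ minimizes $\mathcal L_0(\cdot,\lambda)$. By \eqref{dual}, this means $\bar u=-\cO\lambda$.

The ALM of \cite{ZZ} takes $\rho>0$, $\lambda^0\in L^2$ and step sizes $0<r^0\le r^k\le2\rho$. It iterates
\begin{equation}\label{alm}
u^{k+1}=\operatorname*{argmin}_{u\in\cH^2}\mathcal L_\rho(u,\lambda^k),\qquad
\lambda^{k+1}=\lambda^k+r^k\big(MX^{x,u^{k+1}}(T)-b\big).
\end{equation}
We first record some standard Hilbert space facts.

\begin{lemma}\label{lem:alm}
For $k\ge1$ we have $u^k=-\cO\mu^k$, where $\|\mu^k\|_2\le\kappa k$ and $\kappa$ is independent of $k$. Moreover $\|u^k-\bar u\|_2\to0$, and the convergence is geometric if $2\in\cP$.
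\end{lemma}

\begin{proof}
Put $w^k=u^k-\bar u$ and $\cS=\cO\Gamma=\Gamma^*\Gamma$. The constraint residual of $u^k$ is $\Gamma w^k$. So the first-order condition in \eqref{alm} reads
\[
u^{k+1}=-\cO\mu^{k+1},\qquad\mu^{k+1}=\lambda^k+\rho\Gamma w^{k+1}.
\]
Equivalently, $(I+\rho\cS)w^{k+1}=-\bar u-\cO\lambda^k$. Subtracting consecutive equations gives
\[
w^{k+2}=g_k(\cS)w^{k+1},\qquad g_k(y)=1-\frac{r^ky}{1+\rho y}.
\]
Since $|g_k|\le1$ on $[0,\infty)$, the sequence $w^k$ is bounded. The bound on $\mu^k$ follows.

For each $\delta>0$, the functions $|g_k|$ are bounded on $[\delta,\|\cS\|]$ by a common constant less than one. Both $\bar u$ and $u^1$ are orthogonal to $\ker\Gamma=\ker\cS$, so $w^k\to0$ by the spectral theorem. If $\Gamma$ is onto, then $\cS$ is bounded below on $(\ker\cS)^\perp$, and the convergence is geometric.
\end{proof}

\begin{theorem}\label{thm:alm}
Let $\varepsilon_k>0$ tend to zero. There is a row $M$ of the form \eqref{M} such that problem (NP) for system \eqref{ex}, with $x=e_0$ and $b=0$, has the following properties.
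\begin{enumerate}[(i)]
\item $\cP=(1,\infty)\setminus\{2\}$.
\item The optimal control is $\bar u=(0,-1/t_0)\one_{[0,t_0)}$, and there is no multiplier in $L^2$.
\item For every choice of $\rho$, $\lambda^0$ and $(r^k)$ as above, $\|u^k-\bar u\|_2\ge\varepsilon_k$ for all sufficiently large $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose integers $3\le i_1<i_2<\cdots$ such that $\varepsilon_k\le1/(l+1)$ whenever $k^2\ge i_l$. Let $h_0\le h_1\le\cdots$ list the integers $3,4,5,\dots$, with each $i_l$ repeated $i_l^2$ times and every other integer listed once. Put
\[
\sigma_N=\sum_{j=0}^Nh_j^{-2},\qquad\pi_j=\frac14\Big(\frac{h_j}{h_{j-1}}\Big)^2\in\Big[\frac14,\frac49\Big].
\]
Then $\sigma_N\to\infty$, $\pi_j\to\frac14$ and $\PP(S_j)=4^{-j}h_j^2/9$.

For $p\ne2$, the numbers $\gamma_j$ tend to $2^{2/p-1}\ne1$. Hence $p\in\cP$ by Lemma \ref{lem:dich}, with $\Omega_0=\Omega$ if $p>2$ and $\Omega_0=\emptyset$ if $p<2$.

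We next find the optimal control. Let $u\in\cH^2$ be feasible, and let $Y$ be given by Proposition \ref{prop:red}(i). As $b=0$, we have $\E Y_0=2^j\E Y_j$. The Cauchy--Schwarz inequality then gives $\|Y_j\|_2\ge3|\E Y_0|/h_j$. Since $Y\in\cY^2$ and $\sigma_N\to\infty$, it follows that
\[
0=\E Y_0=1+\E\int_0^{t_0}u_2\,dt.
\]
Therefore $\|u\|_2^2\ge1/t_0=\|\bar u\|_2^2$. The control $\bar u$ is feasible, because it makes $X=0$ on $[t_0,T]$. So it is optimal.

Now consider the doubling strategy stopped after $N$ trials. Put
\[
Y_j=\frac{\one_{S_j}}{2^j\PP(S_j)}\quad(j\le N),\qquad Y_j=0\quad(j>N),\qquad
b^N=\frac{\one_{F_{N+1}}Y_N}{1-\pi_{N+1}}.
\]
This sequence solves \eqref{rec} for the target $b^N$. It has $Y_0=1$ and $\|Y_j\|_2=3/h_j$ for $j\le N$, and $\|b^N\|_2\le5/h_N$. Proposition \ref{prop:red}(ii) provides a control $v^N$ with
\[
\Gamma v^N=b^N,\qquad\|v^N\|_2\le\kappa\sqrt{\sigma_N},\qquad\E\int_0^T\langle\bar u,v^N\rangle dt=-\frac1{t_0}.
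\]
For any $\mu\in L^2$, identity \eqref{dual} yields
\[
\E\int_0^T\langle-\cO\mu-\bar u,v^N\rangle dt=\frac1{t_0}-\E[\mu b^N]\ge\frac1{t_0}-\frac{5\|\mu\|_2}{h_N}.
\]
Consequently, with $\kappa$ depending only on $T$,
\begin{equation}\label{lower}
\|\cO\mu+\bar u\|_2\ge\frac1{\kappa\sqrt{\sigma_N}}\qquad\text{whenever }\|\mu\|_2\le\frac{h_N}{10t_0}.
\end{equation}

Since $h_N\to\infty$, no $\mu\in L^2$ satisfies $\bar u=-\cO\mu$. This proves (ii). If $\Gamma$ were onto $L^2$, the range of $\cO=\Gamma^*$ would be $(\ker\Gamma)^\perp$, which contains $\bar u$. Hence $2\notin\cP$, and (i) holds.

For (iii), take $N$ with $h_N=k^2$ and let $l$ be the number of indices $j$ with $i_j\le k^2$. For large $k$ we have $l\ge1$, so
\[
\sigma_N\le\sum_{i\ge3}i^{-2}+l\le1+l\le1/\varepsilon_k.
\]
By Lemma \ref{lem:alm}, \eqref{lower} applies to $\mu^k$ once $k$ is large. It gives $\|u^k-\bar u\|_2\ge\sqrt{\varepsilon_k}/\kappa$, which eventually exceeds $\varepsilon_k$.
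\end{proof}

\section{Independence of the exponent}

We finally show that, under (H2) or (H3), surjectivity for one exponent implies it for all. Throughout this section we assume that, for some $q\in(1,\infty)$,
\begin{equation}\label{obs}
\|\lambda\|_q\le\kappa\|\cO\lambda\|_q,\qquad\lambda\in L^q.
\end{equation}
We fix $s\in(1,\infty)$ and seek the same inequality in $L^s$. We also fix $r>\max\{q,s,s'\}$; note that $r>2$.

For random vectors depending on $\lambda$, write $f_\lambda\approx g_\lambda$ if there is a constant $\kappa$ with
\[
\|f_\lambda-g_\lambda\|_s\le\kappa\|\cO\lambda\|_s\qquad\text{for all }\lambda\in L^s.
\]
The goal is $\lambda\approx0$. Working backward in time, we shall recover $\lambda$, up to such errors, from the $n$ numbers $\varphi_\lambda(t)$. This finite-dimensional description lets us pass between exponents.

\begin{definition}
An $\cF_T$-measurable $\ell\times n$ matrix $\Lambda$ is a \emph{reconstruction at time $t$} if $\|\Lambda\|_{r,t}$ is essentially bounded and $\lambda\approx\Lambda\varphi_\lambda(t)$.
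\end{definition}

Since $r>s$, multiplication by such a matrix is bounded from $L^s_t$ to $L^s$.

Let $\cG_t$ be the completed $\sigma$-field generated by the increments of $W$ after $t$. Under (H3), if $\lambda$ is $\cG_t$-measurable, then so is $(\varphi_\lambda,\psi_\lambda)$ on $[t,T]$. In that case $\varphi_\lambda(t)$ and $\|\cO\lambda\|_{q,t}$ are deterministic.

\begin{lemma}\label{lem:alg}
Let $\Lambda$ be a reconstruction at time $t$, and let $K>0$. There is a bounded $\cF_t$-measurable matrix $N$ with $N\varphi_\lambda(t)\approx0$ and the following property. Suppose that $\Delta$ is an $\cF_t$-measurable $n\times m$ matrix with $|\Delta|\le\|D\|_\infty+1$, and that
\begin{equation}\label{hyp}
|\varphi_\mu(t)|\le K\big(|\Delta^\top\varphi_\mu(t)|+\|\cO\mu\|_{q,t}\big)\quad\text{a.s., for all }\mu=\Lambda z,\ z\in\mathbb Q^n.
\end{equation}
Then there are Borel functions $L,R$ of $(\Delta,N)$ such that
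\begin{equation}\label{split}
I_n=L\Delta^\top+RN,\qquad|L|\le3K,\quad|R|\le1.
\end{equation}
If (H3) holds and $\Lambda$ is $\cG_t$-measurable, then $N$ is deterministic.
\end{lemma}

\begin{proof}
For $z\in\R^n$, define $Hz=\varphi_{\Lambda z}(t)$ and $Vz=\one_{[t,T]}\cO(\Lambda z)$. By \eqref{cond}, $H$ and $\|V\|_{r,t}$ are bounded. Hence so is the matrix
\[
\Sigma=\E_t\int_t^TV(\tau)^\top V(\tau)\,d\tau.
\]
By locality and density, the formulas defining $Hz$ and $Vz$ remain true for $z\in L^s_t$.

Take $z=\varphi_\lambda(t)$ and apply \eqref{est} to $\lambda-\Lambda z$. This gives
\[
\|(I_n-H)z\|_s+\|Vz\|_s\le\kappa\|\cO\lambda\|_s.
\]
H\"older's inequality gives $|\Sigma z|\le\|V\|_{s',t}\|Vz\|_{s,t}$, and $s'<r$. Thus
\begin{equation}\label{seen}
(I_n-H)\varphi_\lambda(t)\approx0,\qquad\Sigma\varphi_\lambda(t)\approx0.
\end{equation}

Now let $z\in\mathbb Q^n$. As $q<r$, there is $\vartheta\in(0,1]$, depending only on $q$ and $r$, such that
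\[
\|Vz\|_{q,t}\le\|Vz\|_{2,t}^\vartheta\|Vz\|_{r,t}^{1-\vartheta}
\le\kappa\langle\Sigma z,z\rangle^{\vartheta/2}|z|^{1-\vartheta}
\le\kappa|\Sigma z|^{\vartheta/2}|z|^{1-\vartheta/2}.
\]
By Young's inequality, $K\|Vz\|_{q,t}\le\frac12|z|+\kappa|\Sigma z|$. Insert this in \eqref{hyp} and write $Hz=z-(I_n-H)z$. We obtain
\[
|z|\le2K|\Delta^\top z|+\kappa_1\big(|(I_n-H)z|+|\Sigma z|\big),
\]
where $\kappa_1$ does not depend on $\Delta$. Almost surely, this holds for all $z\in\R^n$.

Let $N$ be $2\kappa_1$ times the matrix formed by stacking $I_n-H$ on $\Sigma$. Then $N\varphi_\lambda(t)\approx0$ by \eqref{seen}, and
\[
P:=8K^2\Delta\Delta^\top+N^\top N\ge I_n.
\]
Set $L=8K^2P^{-1}\Delta$ and $R=P^{-1}N^\top$. The identity in \eqref{split} is immediate. The bounds follow from $(8K^2)^{-1}LL^\top+RR^\top=P^{-1}\le I_n$.

Under the assumptions of the last assertion, $H$ and $\Sigma$ are deterministic, and hence so is $N$.
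\end{proof}

\begin{lemma}\label{lem:step}
Let $\sigma<\tau$, and let $\Lambda$ be a reconstruction at time $\tau$. Let $\cK$ be a linear operator of norm at most $\frac12$ on both $L^s_\tau$ and $L^r_\tau$ that commutes with multiplication by bounded $\cF_\sigma$-measurable scalars. Suppose that, for a bounded $\cF_\tau$-measurable matrix $\Theta$,
\begin{equation}\label{step}
(I-\cK)\varphi_\lambda(\tau)\approx\Theta\varphi_\lambda(\sigma).
\end{equation}
Define $\Phi=\sum_{i\ge0}\cK^i\Theta$, column by column. Then $\Lambda\Phi$ is a reconstruction at time $\sigma$.
\end{lemma}

\begin{proof}
For $F\in\cF_\sigma$, the commutation property gives $\|\one_F\Phi\|_r\le\kappa\|\one_F\|_r$. So $\|\Phi\|_{r,\sigma}$ is bounded. Since $\Phi$ is $\cF_\tau$-measurable, $\|\Lambda\Phi\|_{r,\sigma}$ is bounded by the tower property.

The identity $(I-\cK)^{-1}(\Theta z)=\Phi z$ holds for bounded $\cF_\sigma$-measurable $z$, and by density for all $z\in L^s_\sigma$. Hence \eqref{step} gives $\varphi_\lambda(\tau)\approx\Phi\varphi_\lambda(\sigma)$. Multiply by $\Lambda$.
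\end{proof}

To verify \eqref{hyp}, we test \eqref{obs} on variables that oscillate shortly before the time in question.

Under (H2), let $[\sigma,\tau]$ lie in one interval $[s_i,s_{i+1}]$. For the solution $(\varphi,\psi)$ of \eqref{bsde}, define
\begin{equation}\label{K0}
\cK_0\xi=\widetilde D(\tau)^\top\xi-\widetilde D(\sigma+)^\top\varphi(\sigma)-\int_\sigma^\tau(B^\top\varphi+D^\top\psi)dW.
\end{equation}
It\^o's formula for $\widetilde D^\top\varphi$ shows that
\begin{align*}
\cK_0\xi={}&\int_\sigma^\tau\big[(D')^\top\varphi+(D'')^\top\psi-\widetilde D^\top(A^\top\varphi+C^\top\psi)\big]dt\\
&+\int_\sigma^\tau\big[(D''-B)^\top\varphi+(\widetilde D-D)^\top\psi\big]dW.
\end{align*}
Therefore, by \eqref{est} and BDG, for each $1<p<\infty$,
\begin{equation}\label{K0est}
\|\cK_0\xi\|_p\le\big(\kappa\varepsilon+\widetilde\kappa\sqrt{\tau-\sigma}\big)\|\xi\|_p.
\end{equation}
Here $\widetilde\kappa$ depends on $\widetilde D$, but $\kappa$ does not.

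\begin{lemma}\label{lem:reg}
Assume (H2) and \eqref{obs}. There are $\varepsilon_0\in(0,1]$ and $K>0$ such that, for every $\widetilde D$ as in (H2) with $\varepsilon\le\varepsilon_0$, every $\tau\in(0,T]$ and every $\lambda\in L^q$,
\[
\|\lambda\|_{q,\tau}+|\varphi_\lambda(\tau)|\le K\big(|\widetilde D(\tau)^\top\varphi_\lambda(\tau)|+\|\cO\lambda\|_{q,\tau}\big)\quad\text{a.s.}
\]
\end{lemma}

\begin{proof}
Put $\xi=\varphi_\lambda(\tau)$ and $\chi=\operatorname{sign}(W(\tau)-W(\sigma))$, and let $\sigma\uparrow\tau$. By locality, $\varphi_{\chi\lambda}(\tau)=\chi\xi$ and $|\cO(\chi\lambda)|=|\cO\lambda|$ on $[\tau,T]$. Since Brownian martingales are continuous,
\[
\E_\sigma[\chi\xi]=\E_\sigma\big[\chi(\xi-\E_\sigma\xi)\big]\to0\quad\text{in }L^q.
\]
Hence $\|\varphi_{\chi\lambda}(\sigma)\|_q\to0$ by \eqref{short}, and then $\|\one_{[0,\sigma]}\cO(\chi\lambda)\|_q\to0$ by \eqref{est}. By BDG, \eqref{K0} and \eqref{K0est},
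\[
\|\one_{[\sigma,\tau]}\cO(\chi\lambda)\|_q\le\kappa\|\widetilde D(\tau)^\top\xi\|_q+\kappa\varepsilon\|\xi\|_q+o(1).
\]
Apply \eqref{obs} to $\chi\lambda$, pass to the limit, and use $\|\xi\|_q\le\kappa\|\lambda\|_q$. This gives
\[
\|\lambda\|_q+\|\xi\|_q\le\kappa\big(\|\widetilde D(\tau)^\top\xi\|_q+\varepsilon\|\xi\|_q+\|\one_{[\tau,T]}\cO\lambda\|_q\big),
\]
with $\kappa$ independent of $\widetilde D$ and $\tau$. For small $\varepsilon_0$, the term containing $\varepsilon$ is absorbed on the left. Take $q$-th powers and replace $\lambda$ by $\one_F\lambda$, with $F\in\cF_\tau$ arbitrary, to get the conditional form.
\end{proof}

\begin{lemma}\label{lem:det}
Assume (H3) and \eqref{obs}. There are $\delta_0,K>0$ such that, whenever $0\le\sigma<\tau\le T$, $\tau-\sigma\le\delta_0$ and $\lambda\in L^q$ is $\cG_\tau$-measurable,
\[
\|\lambda\|_q+|\varphi_\lambda(\tau)|\le K\big(|D(t)^\top\varphi_\lambda(\tau)|+\|\cO\lambda\|_{q,\tau}\big)\quad\text{for a.e. }t\in(\sigma,\tau).
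\]
\end{lemma}

\begin{proof}
The vector $z=\varphi_\lambda(\tau)$ is deterministic. For an interval $I\subset(\sigma,\tau)$, let $\chi=|I|^{-1/2}\int_IdW$. This is a standard normal variable independent of $\cG_\tau$. By locality, after truncating $\chi$, we have $\varphi_{\chi\lambda}(\tau)=\chi z$ and
\[
\|\one_{[\tau,T]}\cO(\chi\lambda)\|_q=\|\chi\|_q\|\cO\lambda\|_{q,\tau},\qquad\|\chi\lambda\|_q=\|\chi\|_q\|\lambda\|_q.
\]
Apply \eqref{short} to $\xi=\chi z$, for which $\E_\sigma\xi=0$ and $\zeta=|I|^{-1/2}\one_Iz$. Together with \eqref{est} on $[0,\sigma]$, this gives
\[
\|\one_{[0,\tau]}\cO(\chi\lambda)\|_q\le\Big(\frac1{|I|}\int_I|D(t)^\top z|^2dt\Big)^{1/2}+\kappa\sqrt{\delta_0}\,|z|.
\]
Insert these relations in \eqref{obs} for $\chi\lambda$. Since $|z|\le\kappa\|\lambda\|_q$, the last term is absorbed when $\delta_0$ is small. Finally, shrink $I$ to a Lebesgue point of $|D(\cdot)^\top z|^2$.
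\end{proof}

\begin{theorem}\label{thm:rigid}
Assume (H1), and either (H2) or (H3). Then $\cP=\emptyset$ or $\cP=(1,\infty)$.
\end{theorem}

\begin{proof}
If $\cP\ne\emptyset$, then \eqref{obs} holds for some $q$. Let $s$ and $r$ be as above. Take $K$ from Lemma \ref{lem:reg} or Lemma \ref{lem:det}, according to the case.

Applied at $\tau=T$ to constant vectors $\lambda$, that lemma gives $|\lambda|\le\kappa|M^\top\lambda|$ a.s. So $(MM^\top)^{-1}M$ is bounded and is a reconstruction at time $T$. We carry it back to time $0$ along a finite partition.

\emph{The case (H2).} Choose $\varepsilon\le\varepsilon_0$ small, then $\widetilde D$, and then a fine refinement of its partition. By \eqref{K0est}, we can arrange that on each subinterval $[\sigma,\tau]$ the operator $\cK_0$ has norm at most $1/(6K)$ for both exponents $s$ and $r$.

Suppose we have a reconstruction at $\tau$. By Lemma \ref{lem:reg}, Lemma \ref{lem:alg} applies with $\Delta=\widetilde D(\tau)$. Hence $\xi=\varphi_\lambda(\tau)$ satisfies $\xi\approx L\widetilde D(\tau)^\top\xi$, with $|L|\le3K$. The stochastic integral in \eqref{K0} is $\int_\sigma^\tau\cO\lambda\,dW\approx0$. Therefore
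\[
\xi\approx L\cK_0\xi+L\widetilde D(\sigma+)^\top\varphi_\lambda(\sigma).
\]
Lemma \ref{lem:step}, with $\cK=L\cK_0$ and $\Theta=L\widetilde D(\sigma+)^\top$, gives a reconstruction at $\sigma$.

\emph{The case (H3).} Take a partition of mesh $\delta\le\delta_0$, and let $[\sigma,\tau]$ be one of its intervals. Suppose we have a $\cG_\tau$-measurable reconstruction at $\tau$, as we do when $\tau=T$.

By Lemma \ref{lem:det}, Lemma \ref{lem:alg} applies at time $\tau$ with $\Delta=D(t)$, for a.e.\ $t\in(\sigma,\tau)$. We obtain one deterministic matrix $N$ and deterministic measurable functions $L,R$ such that
\[
N\varphi_\lambda(\tau)\approx0,\qquad I_n=L(t)D(t)^\top+R(t)N,\qquad|L|\le3K,\quad|R|\le1.
\]
In the notation of \eqref{bsde} and \eqref{short}, define
\[
\cK\xi=\E_\sigma\xi-\varphi(\sigma)+\int_\sigma^\tau L\big[D^\top(\zeta-\psi)-B^\top\varphi\big]dW.
\]
By \eqref{short}, its norms on $L^s_\tau$ and $L^r_\tau$ are at most $\kappa(1+K)\sqrt\delta$, where $\kappa$ is independent of the partition and of $N$. So $\delta$ can be fixed at the outset to make both norms at most $\frac12$.

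For $\xi=\varphi_\lambda(\tau)$, substitute $\zeta=LD^\top\zeta+RN\zeta$ in $\xi=\E_\sigma\xi+\int_\sigma^\tau\zeta\,dW$. The result is
\[
\xi=\varphi_\lambda(\sigma)+\cK\xi+\int_\sigma^\tau L\,\cO\lambda\,dW+\int_\sigma^\tau RN\zeta\,dW.
\]
Because $N$ is deterministic, $\int_\sigma^\tau N\zeta\,dW=N\xi-\E_\sigma[N\xi]\approx0$. By BDG, both integrals in the last display are $\approx0$. Lemma \ref{lem:step}, with $\Theta=I_n$, now gives a reconstruction at $\sigma$. It is $\cG_\sigma$-measurable, because $\cK$ maps functions of the increments of $W$ on $[\sigma,\tau]$ to functions of those increments.

\emph{Conclusion.} In both cases we reach a reconstruction $\Lambda$ at time $0$. By \eqref{obs} and \eqref{cond}, hypothesis \eqref{hyp} holds at $t=0$ with $\Delta=0$ and a suitable constant. Then \eqref{split} reads $I_n=RN$, so $\varphi_\lambda(0)\approx0$. Hence $\lambda\approx\Lambda\varphi_\lambda(0)\approx0$, that is, $c(s')>0$. Since $s\in(1,\infty)$ was arbitrary, $\cP=(1,\infty)$.
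\end{proof}

\begin{remark}
Under (H2) or (H3), any criterion for $(\mathrm S_2)$, such as \cite[Theorem 5.1]{ZZ}, thus decides $(\mathrm S_p)$ for every $p$. In \eqref{ex} the coefficients are deterministic, and $D$ has every one-sided limit except the left limit at $T$. By Theorem \ref{thm:rigid}, a system with deterministic coefficients can have $\emptyset\ne\cP\ne(1,\infty)$ only if $M$ is random and $D$ lacks some one-sided limit.
\end{remark}

\end{document}
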